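# A Self-Adjusting Control That Separates Learning from Capacity in Multi-Product Pricing, Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

A seller prices multiple products, made from $m$ resources with finite capacity, over $T$ periods, and does not know the demand function. Either difficulty can be cheap on its own. The revenue loss is often logarithmic when demand is known, and in several learning models it is logarithmic when capacity is unlimited. General methods for the joint problem nevertheless pay an additional $\sqrt T$. We remove this barrier with a self-adjusting bid-price control that observes only inventory and works on top of any pricing or learning algorithm. Under a nondegeneracy condition on the sales noise, its loss is at most a polylogarithmic factor times the sum of two terms: the regret of the algorithm without capacity constraints, and the loss that capacity imposes on a seller who knows demand. No concavity, smoothness or parametric form is assumed. When demand is deterministic, the second term disappears and the factor is $\mathcal O(m\log T)$, which we prove is the optimal order. Consequences include an $\mathcal O(\log T\log\log T)$ loss for feature-based logit pricing on a network and the minimax loss exponent for smooth deterministic demand.

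*Key words:* revenue management; learning; self-adjusting control; bid prices; separation principle

*MSC subject classification:* Primary: 90B50; secondary: 68Q32, 90C25

## 1. Introduction.

A seller of airline seats or hotel rooms loses revenue for two reasons. Demand has to be learned, so some prices will be wrong. Sales are random, so a fixed stock will not be used exactly as planned. The two effects appear to compound. Without capacity constraints, a pricing error of size $\eta$ costs about $\eta^2$ per period. With a binding constraint it can cost about $\eta$, because it also changes the rate at which inventory is used.

Chen, Jasin and Duenyas [7] single out this obstacle (their Remark 4). They also show that it can be overcome for one estimator: if demand is smooth and revenue is strongly concave, inventory feedback makes the error of a spline estimate matter only to second order. They suspect that other estimators would work as well. We take up the general question behind their observation. *Can inventory feedback always separate the two difficulties, so that the joint problem costs little more than learning alone plus capacity alone?* We show that it can.

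**Literature review.** With known demand, static prices lose $\mathcal O(\sqrt T)$ relative to the fluid bound (Gallego and van Ryzin [10]). Under strong concavity, the self-adjusting control of Jasin [13] loses $\mathcal O(\log T)$, and Wang and Wang [22] show that this order is tight.

With unknown nonparametric demand, the network problem was introduced by Besbes and Zeevi [3]. Chen et al. [7] obtain $\mathcal O(T^{1/2+\epsilon}\log T)$ for very smooth demand. Primal-dual methods reach $\sqrt T$ up to logarithms for one resource (Chen and Gallego [6]) and for networks (Miao and Wang [16]). Each of these analyses is tied to its own estimator.

Without capacity, learning can cost far less than $\sqrt T$. Logarithmic regret is known for well-separated families [5] and for feature-based models with a known price response [21, 23]. With capacity, rates below $\sqrt T$ have been proved one model at a time. Examples are well-separated parametric demand (Chen et al. [8]), parametric demand with offline information (Ao et al. [1]), and finitely many actions under gap conditions (Li et al. [15]).

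The closest general results concern bandits with knapsacks [2]. They convert an unconstrained learner into a constrained one if the learner withstands an adversary (Immorlica et al. [12]), supplies confidence bounds (Sankararaman and Slivkins [19]), or is built on a regression oracle (Slivkins et al. [20]). Their guarantees contain an additive term of order $\sqrt T$, however good the learner is.

**Contributions and organization.**

1. We construct a *Self-adjusting Bid-price Control* (SBC) and prove a separation principle (Theorem 1). The learner needs only an expected-regret guarantee for fixed, known unit costs. The additive $\sqrt T$ is replaced, instance by instance, by the loss of the best control that knows demand.

2. For deterministic demand, the worst-case ratio between the losses with and without capacity is of order exactly $m\log T$ (Theorems 1 and 2). Thus capacity can make learning harder, but only by this factor.

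3. We derive three consequences that an additive $\sqrt T$ would hide. They concern misspecified models, feature-based network pricing, and the deterministic problem in Remark 5 of [7] (Corollaries 1–3).

SBC draws on the center-of-gravity method [14], exponential weights on a convex set (see [11]), the self-tuned learning rate of [9], and Jasin's idea of spreading a correction over the remaining season [13]. The lower bound adapts the nested constructions of [17] and [4].

We formulate the problem in §2 and collect supporting results in §3. The control and its guarantees are in §4, Theorem 1 is proved in §5, and §6 concludes. The other proofs are in the appendices.

## 2. Problem formulation.

### 2.1. Notation.

We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. The symbol $\preceq$ denotes componentwise order, $\mathbf e$ the vector of ones, $e_j$ the $j$th unit vector, and a prime the transpose. Logarithms are natural. Throughout, $T\ge3$ and
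$$K:=m\log T.$$
Constants hidden in $\mathcal O(\cdot)$ may depend on the instance but not on $T$. An *absolute* constant depends on nothing.

### 2.2. The model.

In period $t$ the seller takes an action $a_t$, earns a nonnegative revenue, consumes resources $X_t\in[0,1]^m$, and may observe further data. Given $a_t$, this outcome is independent of the past, and its law does not depend on $t$. The mean revenue $r(a)\in[0,\bar r]$ and the mean consumption $x(a)$ are unknown, while $\bar r$ is known. A *null action* earns and consumes nothing.

The initial capacity is $Tb$, where $b\in(0,1]^m$, so $T$ plays the role of the scaling factor in [7]. Let $\underline b=\min_jb_j$. A non-anticipating control is *admissible* if $\sum_tX_t\preceq Tb$ almost surely.

The *pricing model* of [7] is the following special case. An action is a price vector $p$ in a box $\mathcal P\subset\mathbb R^n_+$. At most one unit is sold per period, and it is product $j$ with probability $\lambda_j(p)$. That sale consumes column $A_j$ of a matrix $A\in[0,1]^{m\times n}$. In the *deterministic* version, sales equal $\lambda(p)$. In the general model, an action may also be an assortment or a map from customer features to prices.

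The following conditions are implied by the assumptions of [7]. We use them only in examples.

- **R1.** $\lambda$ is $\mathsf C^2$, has a convex range, and has a $\mathsf C^2$ inverse.
- **R2.** Some price vector in $\mathcal P$ turns off all demand.
- **R3.** Revenue as a function of the demand rate has Hessian eigenvalues in $[-\bar v,-\underline v]$, where $\underline v>0$.
- **R4.** The fluid-optimal price is interior to $\mathcal P$, and $A$ has full row rank.

### 2.3. The deterministic formulation and performance metric.

For a vector of *bid prices* $\mu\succeq0$, define
$$\Pi(\mu):=\sup_a\{r(a)-\mu\cdot x(a)\},\qquad g(\mu):=\Pi(\mu)+\mu\cdot b,$$
$$V:=\min_{\mu\succeq0}g(\mu),\qquad \bar g:=g-V .$$
By duality, $V$ is the per-period value of the fluid problem with randomized actions. Under R1–R3 it is the usual deterministic value. Since $g(\mu)\ge\mu\cdot b$ and $g(0)\le\bar r$, a minimizer $\mu^*$ lies in the simplex
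$$\mathcal M:=\{\mu\succeq0:\ \mu\cdot b\le2\bar r\}.$$
Put $H:=2\bar r/\underline b$. For $\mu\in\mathcal M$ and $X\in[0,1]^m$, we have $\|\mu\|_1\le H$ and $(b-X)\cdot\mu\in[2\bar r-H,\,2\bar r]$. Hence
$$|(b-X)\cdot(\mu-\tilde\mu)|\le H\qquad\text{for all }\mu,\tilde\mu\in\mathcal M.\tag{1}$$
Every admissible control satisfies, on each sample path and for all $\mu\succeq0$,
$$\sum_{t=1}^Tr(a_t)\le Tg(\mu)+\mu\cdot\sum_{t=1}^T\big(x(a_t)-X_t\big).\tag{2}$$
Its expected revenue is therefore at most $TV$. Its *expected revenue loss* is
$$\rho^\pi(T):=TV-\mathbb E\sum_{t=1}^Tr(a_t).$$

### 2.4. Capacity without learning, and learning without capacity.

Let $\rho^*(N)$ be the infimum of the loss over admissible controls that know the instance, for horizon $N$ and capacity $Nb$. We measure the cost of capacity alone by
$$\bar\rho(T):=\max_{N\le T}\rho^*(N).$$

To measure the cost of learning alone, remove the capacity constraints and charge a known amount $\mu$ per unit of each resource. A *pricing rule* is any non-anticipating way of choosing $a_t$ from the history and the current $\mu$. Its *shortfall* in period $t$ is
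$$\delta_t:=\Pi(\mu)-\big[r(a_t)-\mu\cdot x(a_t)\big]\ \ge0 .$$
We call the rule *$(S,R)$-accurate* if
$$\mathbb E\sum_t\delta_t\le S+R\,\mathbb E[I]$$
whenever it is run for at most $T$ periods, divided non-anticipatingly into $I$ blocks with a constant $\mu\in\mathcal M$ in each. Two examples show the range of this definition.

- Take any learning algorithm whose expected regret over $T$ periods is at most $R$ for each fixed $\mu\in\mathcal M$. Restart it in every block. Since shortfalls are nonnegative, stopping it early cannot increase its regret, so the rule is $(0,R)$-accurate.
- Take a fixed demand model whose recommended action never has shortfall above $\epsilon$. This rule is $(T\epsilon,0)$-accurate.

The comparison with $\bar\rho(T)$ needs the sales noise to be nondegenerate near the optimum.

**Assumption V (Variability).** *There are $\sigma\in(0,1]$ and $\phi>0$ such that every distribution $\pi$ on actions with $\int x\,d\pi\preceq b$ and $\int r\,d\pi\ge V-\phi$ satisfies*
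$$\int\mathrm{Var}_a(v\cdot X)\,d\pi(a)\ge\sigma^2\|v\|_1^2\qquad\text{for all }v\in\mathbb R^m .$$

In the pricing model, the Cauchy–Schwarz inequality gives $\mathrm{Var}(v\cdot X)\ge(1-\sum_j\lambda_j)\sum_j\lambda_j(v\cdot A_j)^2$. Suppose that $\lambda$ is continuous and the no-purchase probability is positive. By compactness, Assumption V then holds if, in every optimal fluid solution, the columns of the products sold span $\mathbb R^m$.

## 3. Supporting technical results.

### 3.1. An inequality for log-concave weights.

SBC maintains a probability density on $\mathcal M$. The next lemma describes one update of that density.

**Lemma 1.** *Let $L$ be affine, and let $B\ge0$ be convex and continuous on $\mathcal M$. Let $\nu$ have density proportional to $e^{-L-B}$ on $\mathcal M$, with mean $\bar\mu$. Let $u$ be affine with $u(\bar\mu)=0$, and let $\gamma\ge0$. Put $\beta=\gamma(B(\bar\mu)+m)$ and $\alpha=\mathbb E_\nu[u^+]+\beta$. If $\alpha\le1/250$, then*
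$$\log\mathbb E_\nu\exp\big(-u-\tfrac15u^++\gamma B\big)\le\tfrac65\beta-\tfrac1{10}\alpha .$$

*Proof:* See Appendix A. $\square$

The mean-zero term $u$ has only a second-order effect, whereas the one-sided penalty $u^+/5$ gives a first-order gain.

### 3.2. Curvature of the fluid value and the known-demand loss.

For $\epsilon\ge0$, define
$$\omega(\epsilon):=\max_{\mu,\tilde\mu\in\mathcal M}\big\{\epsilon\|\mu-\tilde\mu\|_1-\bar g(\mu)-\bar g(\tilde\mu)\big\},\qquad \Lambda:=\sup_{\epsilon\ge T^{-1/2}}\frac{\omega(\epsilon)}{\epsilon^2}.$$
The function $\omega$ is nondecreasing, and $0\le\omega(\epsilon)\le2H\epsilon$. To interpret it, regard $V$ as a function of $b$. For $\epsilon\le\underline b/2$, $\omega(\epsilon)$ is the largest value of $2V(b)-V(b+z)-V(b-z)$ over $\|z\|_\infty\le\epsilon$. Thus $\Lambda$ is the curvature of the fluid value at scales above $T^{-1/2}$.

Set $\Gamma:=0$ if consumption is deterministic, and $\Gamma:=\Lambda\log(eK)$ otherwise.

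**Lemma 2.** *Consider a block of $\ell\ge1$ periods that begins and ends at stopping times. Let $\xi=\sum_t(x(a_t)-X_t)$, summed over the block. Conditionally on the history at the start of the block, $\mathbb E[\ell\,\omega(\|\xi\|_\infty/\ell)]\le12\Gamma$.*

**Proposition 1.**

*(a) Under Assumption V, $\Lambda\le2\bar\rho(T)/c^2+2H/c$, where $c=\min\{\sigma^3/8,\ \phi/(2H)\}$.*

*(b) If $\bar g(\mu)\ge\kappa\|\mu-\mu^*\|_1^2$ on $\mathcal M$ for some $\kappa>0$, then $\Lambda\le1/(2\kappa)$. Such a $\kappa$ exists under R1–R4.*

*Proofs:* See Appendix B. $\square$

Part (a) says that even a seller who knows demand must pay for the curvature $\Lambda$.

## 4. Main result.

SBC divides the season into blocks. It announces one vector of bid prices per block and leaves the choice of actions to the pricing rule. Below, $h_i$ is the number of periods remaining after block $i$.

---

**Self-adjusting Bid-price Control (SBC)**

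**Input:** $T$, $b$, $\bar r$ and a pricing rule. **Tuning parameter:** $\theta_1\ge2000H$.

Set $h_0=T$ and $L_0=B_0=0$, as functions on $\mathcal M$. The season *closes* as soon as at most $2000m$ periods remain or some resource has less than one unit left. After that, use the null action. Until then, do the following for $i=1,2,\dots$

**Step 1 (Bid prices).** Let $\nu_i$ have density proportional to $\exp(-(L_{i-1}+B_{i-1})/\theta_i)$ on $\mathcal M$. Announce its mean $\mu_i$.

**Step 2 (Selling).** Run the pricing rule. After each period, let $\ell_i$ be the current length of the block, and let $Y_i=\sum_t(b-X_t)$ over the block. Compute
$$u_i(\mu)=Y_i\cdot(\mu-\mu_i),\qquad \gamma_i=\frac{2\ell_i}{h_{i-1}},\qquad \alpha_i=\mathbb E_{\nu_i}[u_i^+]+\gamma_i\big(B_{i-1}(\mu_i)+m\theta_i\big).$$
End the block when $\alpha_i\ge\theta_i/500$ or the season closes.

**Step 3 (Update).** Set $h_i=h_{i-1}-\ell_i$ and
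$$L_i=L_{i-1}+u_i,\qquad B_i=(1-\gamma_i)B_{i-1}+\tfrac15u_i^+,\qquad \theta_{i+1}=\theta_i+\frac{\alpha_i}{50K}.$$

---

The function $L_i$ records the deviation of inventory from plan and favors higher bid prices for resources that sell too fast. The function $B_i$ penalizes bid prices that point against the observed imbalances. It concentrates the density, so that bid prices rarely need to change. It also lets some imbalance stand, and is therefore discounted at a rate inversely proportional to the remaining time. SBC itself never reads prices or revenues.

**Theorem 1.** *There is an absolute constant $M$ with the following property. For every instance, every $(S,R)$-accurate pricing rule and every $\theta_1\ge2000H$, SBC is admissible, and its loss and number of blocks $I$ satisfy*
$$\rho^{SBC}(T)\le\tfrac54S+MK\big[\theta_1+\chi\,(R+\Gamma)\big],\qquad\mathbb E[I]\le MK\chi,\tag{3}$$
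*where $\chi=\log\big(2+(R+\Gamma+S/K)/\theta_1\big)$. In particular:*

*(a) Under Assumption V, the choice $\theta_1=2000H$ gives*
$$\rho^{SBC}(T)\le\tfrac54S+\mathcal O(\log^2T)\cdot\big[R+(1+\bar\rho(T))\log\log T\big].$$

*(b) If consumption is deterministic, the choice $\theta_1=2000H+R+S/K$ gives, for an absolute constant $M'$,*
$$\rho^{SBC}(T)\le M'\big[S+(R+H)\,m\log T\big].$$

Part (a) is the separation principle. For any family of demand functions, one may take $S=0$ and let $R$ be the regret of any uncapacitated learner for that family. The control needs no knowledge of $S$, $R$, $\bar\rho(T)$ or the constants in Assumption V. Taking $S=R=0$ in (3) and using Proposition 1(a) also shows that, under Assumption V, $1+\bar\rho(T)$ and $1+\Lambda$ agree up to logarithmic factors.

The factor $m\log T$ in part (b) cannot be improved by any control.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $m\ge1$, $q\ge2$ and $T\ge256$ be integers with $\sqrt T\ge qm^2\log T$. There is a finite family of instances with a common finite action set, deterministic outcomes, $\bar r=1$ and $b=\mathbf e/2$, such that:*

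*(a) a single pricing rule is $(0,q+4)$-accurate on every member;*

*(b) every control that is admissible on all members loses at least $c\,q\,m\log T-1$ on some member.*

*Proof:* See Appendix C. $\square$

The following three consequences are proved in Appendix D.

**Corollary 1 (Misspecified model).** *Consider the pricing model under R1–R4. Let $\hat\lambda$ be any $\mathsf C^1$ function whose values and first derivatives are uniformly within $\eta\le1$ of those of $\lambda$. Let the pricing rule maximize $(p-A'\mu)\cdot\hat\lambda(p)$. Then SBC loses $\mathcal O(T\eta^2+\log^2T\log\log T)$, without knowing $\eta$.*

This extends the second-order effect found in [7] to every estimator. The estimate need not be invertible or have accurate second derivatives.

**Corollary 2 (Feature-based pricing).** *Suppose that customers arrive with observed, bounded, i.i.d. feature matrices $Z_t\in\mathbb R^{n\times d}$ of unknown distribution. Facing prices $p\in[0,\infty]^n$, a customer buys product $j$ with probability*
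$$\frac{e^{y_j-p_j}}{1+\sum_le^{y_l-p_l}},\qquad y=Z_t\beta,$$
*where $\beta$ is unknown and lies in a known ball. If $A$ has full row rank, there is an admissible control with loss $\mathcal O(\log T\log\log T)$.*

No condition on the covariance of the features is needed. The bounds we know of for feature-based pricing with inventory in comparable generality are of order $\sqrt T$ or larger [20, 21].

**Corollary 3 (Deterministic demand).** *Consider the deterministic pricing model on a box of positive prices, with a null action. Fix an integer $s\ge1$, and suppose that the partial derivatives of $\lambda$ of total order at most $s$ are bounded by a known constant. There is an admissible control whose loss is*
$$\mathcal O\big(T^{1-s/n}\log^{s/n}T\big)\ \text{ if }s<n,\qquad\mathcal O(\log^2T)\ \text{ if }s=n,\qquad\mathcal O(\log T)\ \text{ if }s>n,$$
*uniformly over this class. For $s<n$, every control has worst-case loss $\Omega(T^{1-s/n})$. If $s=2$ and R1–R3 hold, loss $\mathcal O(\log T)$ is attainable for every $n$.*

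The minimax exponent is therefore $(1-s/n)^+$, with no concavity assumption. For comparison, Remark 5 of [7] gives $\mathcal O(T^{n/(2s+n-2)})$ under R1–R4.

**Remark 1 (On Assumption V).** Bound (3) does not use Assumption V, but the comparison with $\bar\rho(T)$ needs some such condition. Let $m=1$ and $b=1/2$, and let revenue equal consumption. Suppose that one action consumes exactly $1/2$, and another consumes a Bernoulli$(1/2)$ amount. Then $\bar\rho(T)=0$. Yet a rule with zero shortfall may never use the first action, and the loss is then $\Omega(\sqrt T)$ whatever the bid prices.

**Remark 2 (Where the square root disappears).** Estimating revenue from a block of length $\ell$ leaves an error of order $\sqrt\ell$. SBC makes no such estimate. Noise enters its analysis only after multiplication by a difference between two bid-price vectors. When the fluid value is smooth, large differences are paid for by the growth of $\bar g$; see (8) below.

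## 5. Proof of Theorem 1.

### 5.1. Key ideas and outline of the proof.

SBC is admissible because it sells only when every resource has at least one unit left. We bound its loss in three parts.

**Part 1** is deterministic. A potential argument bounds the inventory imbalance and the number of blocks in terms of the penalties $B_i$.

**Part 2** bounds the penalties. The slack of a block is an approximate subgradient of the convex function $g$, so $B_i$ is at most a small multiple of $h_i\bar g$, up to errors. Discounting the penalty then costs less than the surplus $\sum_i\ell_i\bar g(\mu_i)$.

**Part 3** counts the revenue and handles stock-outs.

Sums over $i$ run from $1$ to $I$, and block quantities take their values at the end of the block.

### 5.2. Part 1: A potential inequality.

We first show by induction that
$$\alpha_i\le\theta_i/250,\qquad B_i\text{ is convex},\qquad 0\le B_i\le Hh_i/5.\tag{4}$$
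The claims about $B_0$ are clear. Assume those about $B_{i-1}$. By (1) and $h_{i-1}>2000m$, one period raises $\alpha_i$ by at most
$$H+\tfrac25H+\theta_i/1000\le\theta_i/500 .$$
So $\alpha_i\le\theta_i/250$ at the end of the block, and in particular $\gamma_i\le1/250$. Hence $B_i$ is convex and nonnegative, and
$$B_i\le\tfrac15H(h_{i-1}-2\ell_i)+\tfrac15H\ell_i=\tfrac15Hh_i .$$
This proves (4).

Let $\nu_0$ be the uniform distribution on $\mathcal M$, and define
$$\Psi_i(\theta):=-\theta\log\mathbb E_{\nu_0}\exp\big(-(L_i+B_i)/\theta\big).$$
By the power-mean inequality, $\Psi_i$ is nondecreasing in $\theta$. Apply Lemma 1 to $L_{i-1}/\theta_i$, $B_{i-1}/\theta_i$, $u_i/\theta_i$ and $\gamma_i$. This gives
$$\Psi_i(\theta_{i+1})\ge\Psi_i(\theta_i)\ge\Psi_{i-1}(\theta_i)+\tfrac1{10}\alpha_i-\tfrac65\gamma_i\big(B_{i-1}(\mu_i)+m\theta_i\big).$$
We sum over $i$, using $\Psi_0=0$ and three facts.

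- The update of $\theta_i$ gives $\frac1{10}\sum_i\alpha_i=5K(\theta_{I+1}-\theta_1)$.
- We have $\sum_i\gamma_i\le2\sum_i\log(h_{i-1}/h_i)\le2\log T$. Hence $\frac65\sum_i\gamma_im\theta_i\le\frac{12}5K\theta_{I+1}$.
- Fix $\mu\in\mathcal M$. By (1) and (4), the convex function $L_I+B_I$ varies by at most $HT$ on $\mathcal M$. It therefore exceeds its value at $\mu$ by at most $H$ on the set $\mu+(\mathcal M-\mu)/T$, which has $\nu_0$-measure $T^{-m}$. Hence $\Psi_I(\theta_{I+1})\le L_I(\mu)+B_I(\mu)+H+K\theta_{I+1}$.

Since $H\le\frac35K\theta_{I+1}$, we obtain, for every $\mu\in\mathcal M$,
$$K\theta_{I+1}\le5K\theta_1+L_I(\mu)+B_I(\mu)+\tfrac65\sum_i\gamma_iB_{i-1}(\mu_i).\tag{5}$$
Every block but the last has $\theta_{i+1}/\theta_i\ge1+1/(25000K)$. Therefore
$$I\le1+50000K\log(\theta_{I+1}/\theta_1).\tag{6}$$

### 5.3. Part 2: The penalties and the number of blocks.

Let $\Delta_i=\sum_t\delta_t$ and $\xi_i=\sum_t(x(a_t)-X_t)$, both summed over block $i$. For a period $t$ in that block and any $\mu\in\mathcal M$,
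$$g(\mu)\ge r(a_t)+\mu\cdot(b-x(a_t))=g(\mu_i)-\delta_t+(\mu-\mu_i)\cdot(b-x(a_t)).$$
Summing over the block gives
$$u_i(\mu)\le\ell_i\big(\bar g(\mu)-\bar g(\mu_i)\big)+\Delta_i+\xi_i\cdot(\mu-\mu_i).\tag{7}$$
By the definition of $\omega$,
$$\xi_i\cdot(\mu-\mu_i)\le\ell_i\,\omega(\|\xi_i\|_\infty/\ell_i)+\ell_i\bar g(\mu)+\ell_i\bar g(\mu_i).\tag{8}$$
Put $\varepsilon_i:=\Delta_i+\ell_i\,\omega(\|\xi_i\|_\infty/\ell_i)\ge0$. Then (7) and (8) give $u_i^+\le2\ell_i\bar g+\varepsilon_i$ on $\mathcal M$.

Define $E_0=0$ and $E_i=(1-\gamma_i)E_{i-1}+\varepsilon_i$. Since $(1-\gamma_i)h_{i-1}+\ell_i=h_i$, induction gives
$$B_i\le\tfrac25h_i\bar g+\tfrac15E_i .$$
In particular,
$$\tfrac65\gamma_iB_{i-1}(\mu_i)\le\tfrac{24}{25}\ell_i\bar g(\mu_i)+\tfrac6{25}\gamma_iE_{i-1}.$$
Moreover, $E_I+\sum_i\gamma_iE_{i-1}=\sum_i\varepsilon_i$. Substituting into (5), we find that on every sample path and for all $\mu\in\mathcal M$,
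$$K\theta_{I+1}\le5K\theta_1+Q(\mu)+\tfrac14\sum_i\varepsilon_i,\tag{9}$$
where
$$Q(\mu):=L_I(\mu)+\sum_i\ell_i\bar g(\mu_i)+\tfrac25h_I\bar g(\mu).$$

Write $\mathcal S=\mathbb E\sum_i\Delta_i$. Whether block $i$ occurs is known when it starts. Accuracy of the rule and Lemma 2 therefore give
$$\mathcal S\le S+R\,\mathbb E[I],\qquad\mathbb E\sum_i\varepsilon_i\le\mathcal S+12\Gamma\,\mathbb E[I].\tag{10}$$

Now take $\mu=\mu^*$ in (7). The sum $\sum_i\xi_i\cdot(\mu^*-\mu_i)$ is a sum of bounded martingale differences, so $\mathbb E\,Q(\mu^*)\le\mathcal S$. By (9) and (10),
$$K\,\mathbb E[\theta_{I+1}]\le5K\theta_1+3S+3(R+\Gamma)\mathbb E[I].$$
Let $z=\mathbb E[I]/K$ and $w=(R+\Gamma+S/K)/\theta_1$. Then $\mathbb E[\theta_{I+1}]/\theta_1\le5(1+z)(1+w)$. By (6) and Jensen's inequality,
$$z\le1+50000\big[\log5+\log(1+z)+\log(1+w)\big].$$
Since $50000\log(1+z)-z/2$ is bounded above, $z$ is at most an absolute constant times $\log(2+w)=\chi$. This proves the bound on $\mathbb E[I]$.

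### 5.4. Part 3: The revenue loss.

In block $i$ we have $r(a_t)=g(\mu_i)-\delta_t-\mu_i\cdot(b-x(a_t))$. Also, $L_I(0)=-\sum_i\mu_i\cdot Y_i$. Taking expectations gives
$$\rho^{SBC}(T)=\mathcal S+\mathbb E[G],\qquad G:=h_IV-\sum_i\ell_i\bar g(\mu_i)-L_I(0).$$
We claim that on every sample path there is $\hat\mu\in\mathcal M$ with $G\le K\theta_1-Q(\hat\mu)$.

*Case 1: $h_I\le2000m$.* Take $\hat\mu=0$. Then
$$G+Q(0)=h_I\big(V+\tfrac25\bar g(0)\big)\le2000m\bar r\le K\theta_1 .$$

*Case 2: resource $j$ has less than one unit left.* Take $\hat\mu=2\bar re_j/b_j$. The $j$th coordinate of $\sum_iY_i$ is at most $1-h_Ib_j$, so $L_I(\hat\mu)-L_I(0)\le H-2\bar rh_I$. Since $\bar g(\hat\mu)\le3\bar r-V$ and $V\le\bar r$,
$$G+Q(\hat\mu)\le H+h_I\big(V-2\bar r+\tfrac25(3\bar r-V)\big)\le H\le K\theta_1 .$$

This proves the claim. Applying (9) at $\hat\mu$ gives $G\le6K\theta_1+\frac14\sum_i\varepsilon_i$. By (10),
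$$\rho^{SBC}(T)\le\tfrac54S+6K\theta_1+\big(\tfrac54R+3\Gamma\big)\mathbb E[I].$$
Together with the bound on $\mathbb E[I]$, this proves (3).

For part (a), we may assume $S,R\le\bar rT$, because the loss never exceeds $\bar rT$. Since $\Lambda\le2H\sqrt T$, we then have $\chi=\mathcal O(\log T)$, and Proposition 1(a) bounds $\Gamma$. In part (b), $\Gamma=0$ and $\chi\le\log3$. $\square$

## 6. Closing remarks.

Inventory feedback separates demand learning from capacity control at every rate, up to logarithmic factors. An improved algorithm for uncapacitated pricing with unit costs therefore carries over to the network problem, until it reaches the loss that capacity imposes under known demand.

The results have limits. The constants in SBC are large and have not been optimized. We treat its $m$-dimensional integrals as exact and do not analyze their computation. The guarantee compares losses against the fluid bound, so it does not give a polylogarithmic gap to the optimal dynamic policy when $\bar\rho(T)$ is large. Theorem 2 uses an artificial action set, and we do not claim that the logarithmic factors in Theorem 1(a) or in the corollaries are optimal.

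## Appendix A: Proof of Lemma 1

We use Prékopa's theorem [18]: integrating a log-concave function over some of its variables gives a log-concave function of the others. In particular, a nonconstant affine function has a log-concave density under $\nu$. Steps 1 and 2 are standard estimates, proved here to fix the constants. All expectations are under $\nu$.

**Step 1.** Let $F$ be affine with mean zero, and let $s=\mathbb EF^+=\mathbb EF^-\le1/100$. We claim that
$$\mathbb E(F^\pm)^2\le2es^2,\qquad\mathbb Ee^{3F}\le1+54s^2.\tag{A1}$$
Assume $s>0$, since otherwise $F=0$. The function $\psi(t)=\mathbb E(F-t)^+$ is log-concave by Prékopa's theorem. We have $\psi(0)=s$, and $\psi(-es)\ge es$ by Jensen's inequality. Concavity of $\log\psi$ gives $\psi(t)\le se^{-t/(es)}$ for $t\ge0$. Hence
$$\mathbb E(F^+)^2=2\int_0^\infty\psi(t)\,dt\le2es^2,$$
$$\mathbb E\big[e^{3F^+}-1-3F^+\big]=9\int_0^\infty e^{3t}\psi(t)\,dt\le\frac{9es^2}{1-3es}\le27s^2 .$$
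The first bound also applies to $-F$. Since $e^{-y}-1+y\le y^2/2$ for $y\ge0$, it gives $\mathbb E[e^{-3F^-}-1+3F^-]\le9es^2\le27s^2$. Adding the two exponential bounds proves (A1).

**Step 2.** Let $U=L+B-\min_{\mathcal M}(L+B)$, and let $U(\mu_0)=0$. For $0<\tau<1$, convexity gives $(1-\tau)U(\mu)\ge U(\mu_0+(1-\tau)(\mu-\mu_0))$. A change of variables yields
$$\mathbb Ee^{\tau U}\le(1-\tau)^{-m}.\tag{A2}$$
Applying Jensen's inequality and letting $\tau\downarrow0$ gives $\mathbb EU\le m$.

**Step 3.** Let $F_0=L(\bar\mu)-L$, which has mean zero. Since $\min(L+B)\le L(\bar\mu)+B(\bar\mu)$,
$$0\le B\le B(\bar\mu)+U+F_0 .$$
Thus $\mathbb EF_0^+=\mathbb EF_0^-\le B(\bar\mu)+m$. The affine function $F=\gamma F_0-u$ therefore has mean zero and $\mathbb EF^+\le\alpha$.

The exponent in the lemma is at most $\gamma B(\bar\mu)+F-u^+/5+\gamma U$. By Hölder's inequality, the quantity to be bounded is at most
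$$\gamma B(\bar\mu)+\tfrac13\log\mathbb Ee^{3F}+\tfrac13\log\mathbb Ee^{-3u^+/5}+\tfrac13\log\mathbb Ee^{3\gamma U}.$$
By (A1), the second term is at most $18\alpha^2$, and the third is at most $-\frac15\mathbb Eu^++\frac13\alpha^2$. By (A2) and $m\gamma\le\alpha$, the fourth is at most $m\gamma+3\alpha^2$. Since $\mathbb Eu^+=\alpha-\beta$, the total is at most $\frac65\beta-\frac15\alpha+22\alpha^2$. Finally, $22\alpha\le1/10$. $\square$

## Appendix B: Proofs of Lemma 2 and Proposition 1

We use the maximal Azuma–Hoeffding inequality. If a martingale starts at zero and has increments in $[-1,1]$, then its absolute value reaches $y$ within $N$ steps with probability at most $2e^{-y^2/(2N)}$.

**Proof of Lemma 2.** If consumption is deterministic, then $\xi=0$ and $\omega(0)=0$. Otherwise, $\omega(\epsilon)\le\Lambda(\epsilon^2+1/T)$ for all $\epsilon\ge0$, so
$$\ell\,\omega(\|\xi\|_\infty/\ell)\le\Lambda\big(1+\|\xi\|_\infty^2/\ell\big).$$
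Apply the maximal inequality to each coordinate and each range $2^j\le\ell<2^{j+1}$. This gives
$$\mathbb P\big(\|\xi\|_\infty^2/\ell\ge y\big)\le2m(1+\log_2T)e^{-y/4}\le5Ke^{-y/4}.$$
Integrating, $1+\mathbb E[\|\xi\|_\infty^2/\ell]\le5+4\log(5K)\le12\log(eK)$. $\square$

**Proof of Proposition 1(a).** We first show that
$$\rho^*(N)\ge N\omega(c/\sqrt N)\qquad\text{for all }N\ge1.\tag{A3}$$
Fix an admissible control for horizon $N$, with loss $\rho$. If $\rho>\phi N$, then $\rho\ge2HcN\ge N\omega(c/\sqrt N)$.

Otherwise, the law of the action in a uniformly chosen period meets the hypotheses of Assumption V. Let $\xi=\sum_{t\le N}(x(a_t)-X_t)$, and let $\|v\|_1=1$. Orthogonality of martingale differences gives $\mathbb E(v\cdot\xi)^2\ge\sigma^2N$, and Azuma's inequality gives $\mathbb E(v\cdot\xi)^4\le16N^2$. By Hölder's inequality,
$$\mathbb E|v\cdot\xi|\ge\frac{(\mathbb E(v\cdot\xi)^2)^{3/2}}{(\mathbb E(v\cdot\xi)^4)^{1/2}}\ge\frac{\sigma^3\sqrt N}4 .$$
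Fix $\mu,\tilde\mu\in\mathcal M$. On each sample path, apply (2) with whichever of the two has the smaller inner product with $\xi$. Since $\mathbb E\xi=0$,
$$\rho\ge\tfrac12\mathbb E|(\mu-\tilde\mu)\cdot\xi|-N\bar g(\mu)-N\bar g(\tilde\mu)\ge c\sqrt N\|\mu-\tilde\mu\|_1-N\bar g(\mu)-N\bar g(\tilde\mu).$$
Maximizing over $\mu$ and $\tilde\mu$ proves (A3).

For $T^{-1/2}\le\epsilon\le c$, take $N=\lfloor c^2/\epsilon^2\rfloor\in[1,T]$. Then (A3) gives $\bar\rho(T)\ge c^2\omega(\epsilon)/(2\epsilon^2)$. For $\epsilon>c$, we have $\omega(\epsilon)/\epsilon^2\le2H/c$. $\square$

**Proof of Proposition 1(b).** The triangle inequality gives $\omega(\epsilon)\le2\sup_{y\ge0}(\epsilon y-\kappa y^2)=\epsilon^2/(2\kappa)$.

Under R1–R4, the optimal fluid rate $\lambda^D$ is interior to $\lambda(\mathcal P)$, and the gradient of revenue there is $A'\mu^*$. For small $w$, the rate $\lambda^D+w$ is attainable. Since $\mu\cdot(b-A\lambda^D)\ge0$,
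$$\bar g(\mu)\ge(\mu^*-\mu)\cdot Aw-\tfrac{\bar v}2\|w\|_2^2 .$$
Take $w=\tau A'(\mu^*-\mu)$ with a small fixed $\tau>0$. Then $\bar g(\mu)\ge\frac\tau2\|A'(\mu-\mu^*)\|_2^2$ on $\mathcal M$. The claim follows because $A$ has full row rank. $\square$

## Appendix C: Proof of Theorem 2

The construction hides about $m\log T$ bits in the optimal bid prices. Finding a good action for one cost vector takes about $q$ periods and reveals at most two new bits on average.

**Step 1: A nested convex function.** Let $D=1+\lfloor\frac12\log_{16}T\rfloor\ge2$ and $\kappa=1/(4m)$. Given sign vectors $\sigma_1,\dots,\sigma_D\in\{\pm1\}^m$, put $c_0=\kappa\mathbf e$ and $c_d=c_{d-1}+\kappa4^{-d}\sigma_d$. Let $v_d=\kappa16^{-d}/2$ for $d<D$, and let $v_D=0$. Define
$$\psi_d(\mu)=\tfrac12-v_d+4^{-d}\|\mu-c_d\|_\infty,\qquad\psi=\max_{1\le d\le D}\psi_d .$$
For $d'>d$ we have $\|c_{d'}-c_d\|_\infty\le\kappa4^{-d}/3$. This gives two facts.

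(i) If $y=\|\mu-c_d\|_\infty\ge\kappa4^{-d}$ and $d'>d$, then $\psi_{d'}(\mu)\le\frac12+4^{-d}y/3<\frac12+4^{-d}y/2\le\psi_d(\mu)$.

(ii) We have $\psi\ge\frac12$ and $\psi_D(c_D)=\frac12$. For $d<D$, $\psi_d(c_D)\le\frac12-\kappa16^{-d}/6\le\frac12-1/(24m\sqrt T)$.

The function $\psi$ is the maximum of the affine *pieces* $\frac12-v_d\pm4^{-d}(\mu_j-c_{d,j})$, and we call $d$ the *level* of a piece. Each piece equals $r+\mu\cdot(b-x)$ for some $r\in[0,1]$ and $x\in[\frac14,\frac34]^m$. We identify the piece with this outcome $(r,x)$.

**Step 2: Scanning.** Given $\mu$, read the signs level by level. Within level $d$, take the coordinates in decreasing order of $|\mu_j-c_{d-1,j}|$, breaking ties by index. Stop at the first $\sigma_{d,j}$ that disagrees with the sign of $\mu_j-c_{d-1,j}$, where zero counts as positive. If none disagrees, all signs are read.

At a disagreement, $|\mu_j-c_{d,j}|=|\mu_j-c_{d-1,j}|+\kappa4^{-d}$. This is at least $\kappa4^{-d}$, and it is at least $|\mu_l-c_{d,l}|$ for every unread coordinate $l$ of level $d$. By (i), $\psi(\mu)$ is therefore attained by a piece whose sign has been read.

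Let $P(\mu)$ be the first such piece. It depends only on the signs read. If its level is $D$, then at least $m(D-1)$ signs were read.

**Step 3: The instances and part (a).** Let $\mathcal N$ be a finite $1/T$-net of $\mathcal M$ in the sup norm. The non-null actions are the pairs $(\mu,j)\in\mathcal N\times\{1,\dots,q\}$. An instance consists of the signs and one label $J(\mu)\in\{1,\dots,q\}$ for each $\mu\in\mathcal N$. The action $(\mu,J(\mu))$ has outcome $P(\mu)$. Every other pair *fails*, which means that it earns and consumes nothing.

Each piece is $\frac14$-Lipschitz in the sup norm. Hence the piece of the net point nearest to $\mu$ is within $1/(2T)$ of $\psi(\mu)$ at $\mu$. In particular, $TV\ge(T-1)/2$.

Given $\mu$, the pricing rule tries the labels at the nearest net point until one succeeds. It then repeats that action or the null action, whichever is more profitable. Each failure has shortfall at most $1$, the success at most $4$, and each later period at most $1/(2T)$. The total is at most $q+4$ per block, which proves (a).

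**Step 4: Part (b).** Draw all signs and labels independently and uniformly. Let $N_f$ be the number of failures, and let $N_s$ be the number of net points at which the control succeeds. Let $\zeta$ be the probability that it ever obtains a piece of level $D$.

First, $\mathbb EN_f\ge\frac{q-1}2\mathbb EN_s$. To see this, fix a net point and all randomness except its label. Suppose that the control would try $k$ distinct labels there if every try failed. Then it succeeds there with probability $k/q$, and its expected number of failures there is at least $\sum_{i=1}^k(1-i/q)\ge k(q-1)/(2q)$.

Second, $\mathbb EN_s\ge m(D-1)\zeta/2$. To see this, generate the run by revealing signs only when a scan reads them. A sign read for the first time disagrees with conditional probability $1/2$. Each of the $N_s$ distinct scans contains at most one disagreement. Hence the expected number of signs read is at most $2\,\mathbb EN_s$.

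By admissibility, revenue is at most $\sum_t[r(a_t)+c_D\cdot(b-x(a_t))]$. By (ii), every term is at most $\frac12$. A failure or a null action contributes $c_D\cdot b\le\frac16$. A piece of level below $D$ contributes at most $\frac12-1/(24m\sqrt T)$. The average loss is therefore at least
$$\max\Big\{\frac{(q-1)\,m\,(D-1)}{12}\,\zeta,\ \ \frac{\sqrt T}{24m}(1-\zeta)\Big\}-\frac12 .$$
Since $D-1\ge\frac14\log_{16}T$ and $\sqrt T\ge qm^2\log T$, this proves (b). $\square$

## Appendix D: Proofs of Corollaries 1–3

In the pricing model, write $f_\mu(p)=(p-A'\mu)\cdot\lambda(p)$, with maximizer $p_\mu$. Under R1–R3, profit is strongly concave in the demand rate and the inverse demand is Lipschitz. Hence there is $\kappa>0$ such that
$$f_\mu(p_\mu)-f_\mu(p)\ge\kappa\|p-p_\mu\|_2^2\qquad\text{for all }p\in\mathcal P,\ \mu\in\mathcal M.\tag{A4}$$

**Proof of Corollary 1.** Let $\hat f_\mu$ be the profit under $\hat\lambda$, with maximizer $\hat p$. The function $f_\mu-\hat f_\mu$ is $C\eta$-Lipschitz, for a constant $C$ that is uniform over $\mathcal M$. The shortfall $\delta$ of $\hat p$ therefore satisfies
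$$\kappa\|\hat p-p_\mu\|_2^2\le\delta\le(f_\mu-\hat f_\mu)(p_\mu)-(f_\mu-\hat f_\mu)(\hat p)\le C\eta\|\hat p-p_\mu\|_2 .$$
So $\delta\le C^2\eta^2/\kappa$, and the rule is $(\mathcal O(T\eta^2),0)$-accurate. By Proposition 1(b), $\Gamma=\mathcal O(\log\log T)$. Apply (3) with $\theta_1=2000H$. $\square$

**Proof of Corollary 2.** An action is now a map from features to prices. For utilities $y$ and product costs $c=A'\mu$, let $w=w(y,c)>0$ solve
$$we^w=\sum_je^{y_j-c_j-1}.$$
The profit from markups $z_j=p_j-c_j$ is at most $w$ if and only if $\sum_j(z_j-w)e^{y_j-c_j-z_j}\le w$. The left side is maximized at $z_j=1+w$ for all $j$, where it equals $w$. So this common markup is optimal, and $\Pi(\mu)=\mathbb E\,w(Z\beta,A'\mu)$. Taking $c=0$ gives a finite bound $\bar r$.

Let $\pi$ be the probability vector with $\pi_j\propto e^{y_j-c_j}$. Differentiation gives
$$\nabla_c^2w=\frac w{1+w}\big(\mathrm{diag}(\pi)-\pi\pi'\big)+\frac w{(1+w)^3}\pi\pi' .$$
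This dominates $w(1+w)^{-3}\mathrm{diag}(\pi)$ in the positive semidefinite order. Since $y$ and $c$ are bounded and $A$ has full row rank, $g$ is strongly convex on $\mathcal M$. By Proposition 1(b), $\Lambda=\mathcal O(1)$.

The pricing rule maintains an estimate $\hat\beta_t$ in the known ball and posts the markup $1+w(Z_t\hat\beta_t,c)$. Profit is smooth in the markup, and $w$ is Lipschitz. The profit gap is therefore $\mathcal O(\|Z_t(\hat\beta_t-\beta)\|_2^2)$.

The posted prices are bounded, so the negative log-likelihood of a choice is uniformly strongly convex and Lipschitz in $y$. As a function of $\hat\beta_t$ it is thus exp-concave with a bounded gradient. Its conditional expected excess over the true $\beta$ is at least a constant times $\|Z_t(\hat\beta_t-\beta)\|_2^2$.

Update $\hat\beta_t$ by the Online Newton Step, without restarts. For any sequence of $\alpha$-exp-concave losses with gradient norms at most $G$, on a convex set of diameter $D$ in $\mathbb R^d$, that algorithm has regret at most $5(1/\alpha+GD)\,d\log T$ [11, Theorem 2]. Hence the rule is $(\mathcal O(\log T),0)$-accurate. With $\theta_1=2000H\log(eK)$ we have $\chi=\mathcal O(1)$, and (3) gives the result. $\square$

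**Proof of Corollary 3.** In each block we run a standard elimination scheme on a price grid of mesh $1/T$. Restricting to the grid costs $\mathcal O(1/T)$ per period. Initially every grid point survives.

In phase $l=0,1,\dots$, divide $\mathcal P$ into $2^{ln}$ equal boxes, and let $N_l$ be the number that contain surviving points. In each such box, restrict the polynomials of total degree below $s$ to the surviving points. They form a space of dimension at most $q=\binom{n+s-1}{n}$. Choose interpolation nodes among the surviving points so as to maximize the absolute interpolation determinant. By Cramer's rule, the Lagrange basis functions are then bounded by $1$ at all surviving points of the box.

Post each node once and interpolate $f_\mu$. Comparison with a Taylor polynomial shows that the interpolant $\hat f$ has error at most $\epsilon_l=C2^{-ls}$ at the surviving points, where $C$ is known. Discard every point at which $\hat f<\max\{0,\max\hat f\}-2\epsilon_l$. If no point remains, use the null action for the rest of the block.

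A best grid point is never discarded unless the null action is better. Every survivor of phase $l$ has shortfall at most $4\epsilon_l+\mathcal O(1/T)$. Phase $l$ lasts at most $qN_l$ periods. For every $l_0\ge0$, the rule is therefore $(S,R)$-accurate with
$$S=\mathcal O\big(1+T2^{-l_0s}\big),\qquad R=\mathcal O\Big(\sum_{l\le l_0}N_l2^{-ls}\Big).$$
We always have $N_l\le2^{ln}$. If $s<n$, choose $l_0$ so that $2^{l_0n}$ is of order $T/\log T$. If $s\ge n$, choose $l_0=\lceil\log_2T\rceil$. Theorem 1(b) gives the three upper bounds.

If $s=2$ and R1–R3 hold, take $l_0=\lfloor\log_4T\rfloor$. By (A4), the points entering phase $l\le l_0$ lie within $\mathcal O(2^{-l})$ of $p_\mu$. Thus $N_l=\mathcal O(1)$, both $S$ and $R$ are bounded, and (3) with $\theta_1=2000H$ gives loss $\mathcal O(\log T)$.

For the lower bound, let only product 1 sell, with $\lambda_1(p)=(\kappa_0+\varphi(p))/p_1$. Here $\varphi\ge0$ is a smooth bump of height $\kappa_1T^{-s/n}$, supported in one of $2T$ disjoint boxes with sides of order $T^{-1/n}$. For small constants $\kappa_0,\kappa_1>0$, the derivative bounds hold and capacity never binds. Hence $V=\kappa_0+\kappa_1T^{-s/n}$.

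Choose the box uniformly at random. Until the control posts a price in that box, its observations do not depend on the choice. With probability at least $1/2$ it never does so, and it then earns at most $\kappa_0$ per period. Its average loss is at least $\frac12\kappa_1T^{1-s/n}$. $\square$
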